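# How Far Maximum Entropy Misleads on the Edge of Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy reinforcement learning (MaxEnt RL) can be misled by inserting states whose good actions form exponentially narrow intervals. We ask how far it can be misled by a smooth plant that has no such states, and we determine the worst case. Suppose actions have dimension $d$ and the dynamics expand distances by at most $L>1$. At temperature $\alpha$ and discount $\gamma\ge 1/L$, the worst loss of normalized return is

$$\theta\log(1+1/\theta),\qquad \theta=\frac{\alpha\,d\log L}{\log(1/\gamma)},$$

up to an error that vanishes with $\alpha$ uniformly in $\gamma$. The safe temperature is therefore inversely proportional to the horizon. Removing entropy from the critic leaves this curve unchanged. For smooth plants whose optimal actions are unsaturated, $\theta$ is exactly halved. For linear plants, an eigenvector test decides whether the effect occurs.

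## 1. Introduction

MaxEnt RL adds the entropy of the policy, weighted by a temperature $\alpha$, to the reward. It is the objective behind Soft Actor-Critic (SAC; Haarnoja et al., 2018). With a finite action set $\mathcal A$, the added term costs at most $\alpha\log|\mathcal A|$ in normalized return, however long the horizon is (Geist et al., 2019).

Zhang, Chang and Gao (2025) showed that continuous actions admit no such guarantee. Their *entropy bifurcation extension* preserves the optimal policy of an MDP while redirecting the MaxEnt policy. To lower a soft value by $\Delta$, it inserts a state with discontinuous transitions whose good actions have width at most $e^{-\Delta/\alpha}$. The vehicles and quadrotors that motivate their work are smooth, however, and the link they draw between failure and instability is informal. This raises a question: **how much return can MaxEnt lose when the plant is smooth and nothing in its description is exponentially small?**

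An unstable plant can create the narrow intervals itself. If an error made at time $t$ cannot be undone, then surviving until time $N$ requires precision $L^{-(N-t)}$. Every action pays for all the expansion still to come, so the total entropy cost is quadratic in $N$. We prove that this mechanism gives the exact worst case, and we locate it in linear plants.

- Over Lipschitz MDPs, the worst loss is the curve in the abstract. It is attained by $C^\infty$ dynamics in three state dimensions (Theorem 5.4).
- The same curve holds when the critic counts only part of the entropy bonus, or none of it. The lower bound also covers switching between soft and plain critics, the remedy tested by Zhang et al.
- If the dynamics are smooth and the optimal actions avoid saturation, then $d$ is replaced by exactly $d/2$ (Theorem 5.5).
- For a linear plant with horizon $H=1/(1-\gamma)$, the safe temperature scales as $1$, $1/\log H$ or $1/H$, according to a single eigenvalue (Theorem 6.1). In the last case, every fixed entropy target also fails.

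Section 4 derives the curve on a toy example. Section 5 gives the general construction and the matching upper bounds, and Section 6 treats linear plants. Proofs are in the appendices.

## 2. Related Work

**Bias of entropy regularization.** Müller and Cayci (2024) find the sharp instance-dependent rate for finite MDPs. For continuous actions, bounds of order $\alpha\log(1/\alpha)$ are known for controlled diffusions (Tang et al., 2022; Sethi et al., 2024). These results fix the problem and let $\alpha\to0$. Our estimates are two-sided and uniform in the horizon. Massiani et al. (2025) study how entropy steers a policy toward states with many viable future actions. Yu et al. (2022) recommend removing entropy from the critic on empirical grounds.

**Regularity under expanding dynamics.** Value functions are Lipschitz when discounting dominates expansion (Rachelson and Lagoudakis, 2010). Otherwise they may be only Hölder, with exponent about $\log(1/\gamma)/\log L$ (Maran et al., 2023; Wang et al., 2023). Wang et al. also give an example in which one-sided noise is amplified exponentially, and our toy example is a relative of it. Inserting such an exponent into the usual bias argument gives an upper bound of order $\theta\log(H/\alpha)$. That bound is vacuous when $\theta$ is constant, which is where the transition takes place.

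**Limits of unstable control.** Data-rate and Bode-type theorems charge a constant amount of information per step for stabilization (Nair and Evans, 2004; Martins and Dahleh, 2008). Our cost per step grows with the horizon, because errors cannot be corrected. The eigenvector test in Section 6, and the cone argument behind it, come from controllability with positive inputs (Brammer, 1972; Evans and Murthy, 1977). Our contribution there is the link to the MaxEnt temperature.

## 3. Preliminaries

The action space $\mathcal A$ is an axis-parallel unit cube in $\mathbb R^d$ with the sup norm. Rewards lie in $[0,1]$, the initial state is $s_0$, and policies may depend on the history. Write $h$ for differential entropy. It is at most $0$ on $\mathcal A$, with equality for the uniform law. Define

$$J(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad \mathcal H(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t h(\pi_t),$$

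and let $J^*=\sup J$ and $F(\alpha)=\sup(J+\alpha\mathcal H)$. We have $F(\alpha)=(1-\gamma)V_\alpha(s_0)$, where $V_\alpha$ is the fixed point of the monotone contraction

$$\mathcal TV(s)=\alpha\log\int_{\mathcal A}\exp\Big(\frac{r(s,a)+\gamma\,\mathbb E[V(s')\mid s,a]}{\alpha}\Big)\,da .$$

**Soft and plain critics.** A stationary policy $\pi$ with bounded entropy has action values $Q_{\rm soft}$ and $Q_{\rm plain}$, which count and omit future entropy respectively. Thus $Q_{\rm soft}\le Q_{\rm plain}$. Given $\beta:S\to[0,1]$, we call $\pi$ *$\beta$-consistent* if at every state

$$\pi(a\mid s)\propto\exp\Big(\frac{\beta(s)\,Q_{\rm soft}(s,a)+(1-\beta(s))\,Q_{\rm plain}(s,a)}{\alpha}\Big).$$

This describes learning at convergence, with exact critics and an unrestricted actor. The case $\beta\equiv1$ is the MaxEnt-optimal policy, and $\beta\equiv0$ is the SACLite of Yu et al. A rest point of the SAC-AdaEnt rule of Zhang et al. has $\beta(s)\in\{0,1\}$.

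**Classes of MDPs.** An MDP on a complete separable metric space is *$(L,K)$-Lipschitz* if

$$W_1\big(P(\cdot|s,a),P(\cdot|\tilde s,\tilde a)\big)\le L\,{\rm dist}(s,\tilde s)+K|a-\tilde a|,$$

$$|r(s,a)-r(\tilde s,\tilde a)|\le K\big({\rm dist}(s,\tilde s)+|a-\tilde a|\big).$$

Here $W_1$ is the Wasserstein distance. Such an MDP is *smooth and unsaturated* if in addition:

- $S$ is a closed convex set with nonempty interior in a normed space of dimension at most $n$;
- the dynamics $s'=f(s,a)$ are deterministic, and $f$ has a $K$-Lipschitz derivative;
- some optimal trajectory from $s_0$ uses only actions at distance at least $1/K$ from $\partial\mathcal A$.

**Notation.** Put $H=1/(1-\gamma)$ and $\rho=\log(1/\gamma)$, so that $\rho H\ge1$. For a rate $\kappa>0$, specified in each result, put

$$\theta=\frac{\alpha\kappa}{\rho},\qquad \Phi(\theta)=\theta\log(1+1/\theta),\qquad T=\Big\lceil\frac{\log(1+1/\theta)}{\rho}\Big\rceil\le1+\frac1{\alpha\kappa}.$$

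The function $\Phi$ is concave and increases from $0$ to $1$. Constants $C$ may depend on $d,L,K,n$, or on the plant in Section 6. They never depend on $\alpha,\gamma,\beta$.

## 4. A Toy Example

Consider an inverted pendulum held at the largest lean that its motor can sustain. We model it as follows.

- The state is the excess lean, with $s_0=0$.
- The action $a\in[0,1]$ is the shortfall from full torque.
- The dynamics are $s_{t+1}=Ls_t+a_t$, with $L>1$.
- The reward is $1$ until the state first exceeds $1$, and $0$ from then on.

Playing $a=0$ gives $J^*=1$. A policy with a density must eventually fall, and to last $N$ steps it needs $a_t\lesssim L^{-(N-t)}$. With $\kappa=\log L$, this costs entropy about $\kappa D(N)$, where

$$D(N)=(1-\gamma)\sum_{t<N}\gamma^t(N-t)=\sum_{t=1}^N(1-\gamma^t).$$

In effect, MaxEnt chooses when to fall by minimizing the lost return $\gamma^N$ plus the entropy cost.

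**Lemma 4.1 (Time to Fall).** *Let $\kappa>0$ and $G(N)=\gamma^N+\alpha\kappa D(N)$. Then $G(N)\ge\Phi(\theta)$ for every integer $N\ge0$, and $G(T)\le\Phi(\theta)+2\alpha\kappa$.*

This suggests a soft value of $1-\Phi(\theta)$ and a return of $1-\gamma^T\approx1/(1+\theta)$. Theorem 6.1 proves both. It also shows that, at any fixed temperature, the MaxEnt return in this one MDP tends to zero as $\gamma\to1$.

## 5. Smooth Entropy Bifurcation

In this section $L>1$, $\alpha\in(0,1]$ and $\gamma\in[1/L,1)$.

The toy example loses only $\theta/(1+\theta)$ in return. The rest of $\Phi(\theta)$ is paid in entropy, which a plain critic does not see. We therefore offer the agent a wide exit at every step. The exit charges, in real reward, what continuing would have cost in entropy.

**Definition 5.1 (Smooth Entropy Bifurcation).** Let $k\in\{d,d/2\}$ and $\kappa=k\log L$. Put

$$b=\alpha\kappa,\qquad \sigma=L\alpha\big(\kappa+1+\log(2T(\kappa T+1))\big),$$

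and assume $\sigma\le1$. The MDP $M_k$ is built in four steps.

1. Let $\mathcal A=[0,1]^d$. If $k=d$, set $a^\circ=0$ and $g(a)=8\sum_i a_i$. If $k=d/2$, let $a^\circ$ be the center of $\mathcal A$ and set $g(a)=64\|a-a^\circ\|_2^2$.

2. Let $p(a)$ and $\chi(a)$ be fixed $C^\infty$ functions of $g(a)$ with values in $[0,1]$. We require $p=0$ when $g=0$ or $g\ge4$, and $p\ge\min(g,1)$ when $g\le3$. We require $\chi=1$ when $g\le2$, and $\chi=0$ when $g\ge3$.

3. States are $(z,m,y)\in[0,\infty)\times[0,1]\times[0,\infty)$, with $s_0=(0,1,0)$. The dynamics are
$$z'=Lz+m\,p(a),\qquad m'=m\,\chi(a),\qquad y'=\frac{y+b(1-m')}{\gamma}.$$

4. The reward is $\psi(z)\,(1-y-\sigma m)_+$. Here $\psi$ is $1$ on $[0,1/L]$, is $0$ on $[1,\infty)$, and is linear in between.

While $m=1$, the agent balances the unstable coordinate $z$. An action with $g\ge4$ is an *exit*: it switches control off and starts the clock $y$, which erodes the reward. The MDP depends on $\alpha$ and $\gamma$, but its smoothness bounds do not.

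The main theorem rests on two lemmas.

- *Tracking* shows that no Lipschitz MDP demands more precision than $d$ copies of the toy example.
- *Trapping* shows that in $M_k$ no consistent policy does much better than exiting at once, whichever critic it uses.

**Lemma 5.2 (Tracking).** *Let $\kappa=d\log L$ and $K\ge1$. In every $(L,K)$-Lipschitz MDP,*
$$F(\alpha)\ge J^*-\Phi(\theta)-3\alpha\kappa-2\alpha d\log(KT).$$

**Lemma 5.3 (Trapping).** *In $M_k$, for every $\beta:S\to[0,1]$, every $\beta$-consistent policy satisfies*
$$J^*-J(\pi)\ge\Phi(\theta)-\sigma-\alpha(\kappa+1).$$

For a class of MDPs and a constant $\beta\in[0,1]$, let $\mathcal L_\beta$ be the supremum of $J^*-J(\pi)$ over the class and over its $\beta$-consistent policies.

**Theorem 5.4 (Worst-Case Loss).** *Let $K$ exceed a constant $K_0(d,L)$, and let $\kappa=d\log L$. Over $(L,K)$-Lipschitz MDPs, for every constant $\beta\in[0,1]$,*
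$$\big|\mathcal L_\beta-\Phi(\theta)\big|\le C\alpha\log(2T).$$
*In particular, the error is $O(\alpha\log(2/\alpha))$ uniformly in $\gamma$.*

The lower bound uses a saturated actuator. Without saturation, first-order errors can be made to cancel at little cost in entropy. Second-order errors may still be irreversible, but they require only the square root of the precision.

**Theorem 5.5 (Unsaturated Actions Halve the Rate).** *Let $K\ge K_0(d,L)$, $n\ge3$ and $\kappa=\frac d2\log L$. Over smooth and unsaturated $(L,K)$-Lipschitz MDPs, for every constant $\beta\in[0,1]$,*
$$\big|\mathcal L_\beta-\Phi(\theta)\big|\le C\alpha\log(2/\alpha).$$

Theorem 5.5 assumes no controllability or stabilizability.

**Corollary 5.6.** *As $\alpha\to0$, with $\gamma$ allowed to vary, the worst-case loss in either class tends to zero if and only if $\alpha H\to0$. Over Lipschitz MDPs with $\gamma$ fixed,*
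$$\mathcal L_\beta\sim\frac{d\log L}{\log(1/\gamma)}\;\alpha\log\frac1\alpha .$$

**Remark 5.7.** The factor $H$ requires expansion and a lack of smoothing noise. Suppose $Q^*$ is $\ell$-Lipschitz in the action, with $\ell\ge1$. Playing uniformly on a cube of side $\alpha/\ell$ that contains an optimal action gives $J^*-F(\alpha)\le\alpha+\alpha d\log(\ell/\alpha)$. Contracting dynamics have $\ell=O(1)$. Transitions that are Lipschitz in total variation have $\ell=O(H)$, so the horizon enters only logarithmically.

## 6. Which Linear Plants Are Misled

We now consider individual plants $s_{t+1}=As_t+Ba_t$ in $\mathbb R^n$, with $s_0=0$ and $B\ne0$. The cube $\mathcal A$ contains $0$, possibly on its boundary. The reward is $1$ before the first time $N$ at which $|s_N|>1$, and $0$ from then on, so $J^*=1$. By restricting to the controllable subspace, we may assume that $(A,B)$ is controllable. Let $J_\alpha$ be the return of the MaxEnt-optimal policy.

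### 6.1 One-Sided Modes

Call $\lambda>0$ *one-sided* if some row vector $w\ne0$ satisfies

$$wA=\lambda w\qquad\text{and}\qquad wBa\ge0\quad\text{for all }a\in\mathcal A .$$

The inputs can push such a mode in only one direction. Let $\mu$ be the largest one-sided eigenvalue, with $\mu=0$ if there is none. When $\mu>0$, fix a corresponding $w$ and let $k$ be the number of nonzero entries of $wB$. Controllability gives $k\ge1$.

**Theorem 6.1 (Safe Temperature of a Linear Plant).**

1. *If $\mu<1$, then $J_\alpha\ge1-C\alpha$ for every $\gamma$.*
2. *If $\mu=1$ and $\gamma\to1$, then $J_\alpha\to1$ when $\alpha\log H\to0$, and $J_\alpha\to0$ when $\alpha\log H\ge2$.*
3. *If $\mu>1$ and $\gamma\to1$, then $J_\alpha\to1$ when $\alpha H\to0$, and $J_\alpha\to0$ when $\alpha H\to\infty$.*

*In case 3, put $\theta_j=\alpha j\log\mu/\rho$. For all $\gamma$ and all $\alpha\le1$,*
$$\Phi(\theta_k)-C\alpha\log(2/\alpha)\le1-F(\alpha)\le\Phi(\theta_d)+C\alpha\log(2/\alpha).\tag{1}$$
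*If $k=d$ and $\theta_d\to\theta\in(0,\infty)$ as $\gamma\to1$, then $J_\alpha\to1/(1+\theta)$.*

Instability alone therefore does not produce the effect in a linear plant. The toy example has $\mu=L$, but the same dynamics with $\mathcal A=[-\frac12,\frac12]$ have $\mu=0$.

### 6.2 Entropy Targets

Automatic temperature tuning enforces a lower bound on average entropy. Zhang et al. report that it does not repair all of their failures. On a one-sided unstable mode, a fixed bound on the discounted average excludes every good policy.

**Corollary 6.2.** *Let $\mu>1$, $H\ge3$ and $h_0\ge0$. Every policy with $\mathcal H(\pi)\ge-h_0$ satisfies*
$$J(\pi)\le C(1+h_0)\sqrt{\frac{\log H}{H}}.$$

## 7. Conclusion

Smooth unstable dynamics can generate the exponentially narrow action sets that the entropy bifurcation extension inserts by hand. The worst resulting loss is $\theta\log(1+1/\theta)$, where $\theta$ is the product of temperature, action dimension, expansion rate and horizon. Neither a plain critic nor a fixed entropy target removes the dependence on the horizon.

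The hard instances sit exactly at the limit of feasibility, and we do not claim that they are generic. The results on consistent policies concern exact Boltzmann actors and do not cover Gaussian ones. The matching upper bound for state-dependent $\beta$, and the exact curve for linear plants with $k<d$, remain open.

## A. Details on the Toy Example

**Proof of Lemma 4.1.** The function $x\mapsto1-e^{-\rho x}$ increases from $0$ to $1$, so

$$0\le D(N)-\int_0^N(1-e^{-\rho x})\,dx\le1.$$

Hence $\varphi(\rho N)\le G(N)\le\varphi(\rho N)+\alpha\kappa$, where

$$\varphi(\tau)=e^{-\tau}+\theta(\tau-1+e^{-\tau}).$$

Since $\varphi'(\tau)=\theta-(1+\theta)e^{-\tau}$, the minimum is at $\tau^*=\log(1+1/\theta)$ and equals $\Phi(\theta)$. Finally, $\varphi'\le\theta$ and $0\le\rho T-\tau^*\le\rho$, so $\varphi(\rho T)\le\Phi(\theta)+\alpha\kappa$. ∎

The remaining claims of Section 4 are the case $n=d=k=1$, $\mu=L$ of Theorem 6.1.

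## B. Full Proofs

### B.1 Tracking (Lemma 5.2)

Let $V_j$ and $Q_j$ be the optimal discounted values with $j$ steps to go, where $V_0=0$. The Lipschitz constants $\ell_j$ of $V_j$ satisfy $\ell_j\le K+\gamma L\ell_{j-1}$. Since $\gamma L\ge1$, this gives $\ell_j\le Kj(\gamma L)^j$. So $Q_j(s,\cdot)$ has Lipschitz constant at most

$$K+\gamma K\ell_{j-1}\le K^2j(\gamma L)^j .$$

At time $t<T$, choose a maximizer of $Q_{T-t}(s_t,\cdot)$ measurably. Play uniformly on a subcube of $\mathcal A$ that contains it and has side

$$\varepsilon_t=(KT)^{-2}L^{-(T-t)}.$$

From time $T$ on, play uniformly on $\mathcal A$. Telescoping gives

$$\begin{aligned}V_T(s_0)-\mathbb E\sum_{t<T}\gamma^tr(s_t,a_t)&=\sum_{t<T}\gamma^t\,\mathbb E\big[V_{T-t}(s_t)-Q_{T-t}(s_t,a_t)\big]\\&\le\sum_{t<T}\gamma^tK^2T(\gamma L)^{T-t}\varepsilon_t=\gamma^T .\end{aligned}$$

Also $J^*\le(1-\gamma)V_T(s_0)+\gamma^T$ and $(1-\gamma)\gamma^T\le\rho\theta=\alpha\kappa$. This policy therefore satisfies

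$$J\ge J^*-\gamma^T-\alpha\kappa,\qquad \mathcal H\ge-\kappa D(T)-2d\log(KT).$$

Lemma 4.1 completes the proof. ∎

### B.2 Trapping (Lemma 5.3)

Definition 5.1 gives three facts about actions.

- The exits have volume at least $1/2$, because $\operatorname{vol}\{g<4\}\le2^{-d}$.
- If $0<\chi(a)<1$, then $2<g(a)<3$, so $p(a)=1$.
- For $0<v\le1$, we have $\operatorname{vol}\{\chi=1,\ p<v\}\le\operatorname{vol}\{g<v\}\le v^k$.

**The exit value.** Call the states $(z,1,0)$ *engaged*, and identify them with $z$. Once $m=0$, actions have no effect. A consistent policy is then uniform and has zero entropy forever. At $t$ steps after an exit, the clock satisfies $\gamma^ty=bH(1-\gamma^t)$. So an exit from $z$ has the same soft and plain value,

$$W(z)=\sum_{t\ge0}c_t\,\psi(L^tz)-\sigma\psi(z),\qquad c_t=\big(\gamma^t-bH(1-\gamma^t)\big)_+ .$$

We have $c_0=1$ and $c_{t+1}=(\gamma c_t-b)_+$. Since $bH\ge\theta$, we also have $c_t=0$ for $t\ge T$. As $\psi$ is nonincreasing, every $z'\ge Lz$ satisfies

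$$\begin{aligned}(1-\sigma)\psi(z)+\gamma W(z')-W(z)&\le\sum_{t\ge0}(\gamma c_t-c_{t+1})\psi(L^tz')-\gamma\sigma\psi(z')\\&\le b\sum_{t<T}\psi(L^tz')-\gamma\sigma\psi(z').\end{aligned}\tag{2}$$

The critic used by the actor is at most $Q_{\rm plain}$, and it equals $W(z)$ on the exits. Whatever $\beta$ is, it follows that

$$\pi(a\mid z)\le2e^{x(a)},\qquad x(a):=\frac{Q_{\rm plain}(z,a)-W(z)}{\alpha}.\tag{3}$$

**Claim.** $V_{\rm plain}(z)\le W(z)+\alpha$ at every engaged state.

If $z\ge1/L$, all rewards after the first vanish, so $V_{\rm plain}(z)=W(z)$. We treat $z\ge L^{-i}$ by induction on $i$, and then treat $z=0$. This order is valid because $z'\ge Lz$, and because from $z=0$ almost every action with $\chi=1$ gives $z'>0$. There are four kinds of action.

1. If $\chi=0$, control is switched off with $z'\ge Lz$. This is no better than an exit, so $x\le0$.
2. If $0<\chi<1$, then $z'\ge1$ and all later rewards vanish, so $x\le0$.
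3. If $\chi=1$ and $z'\ge1/L$, then $V_{\rm plain}(z')=W(z')$. By (2), $\alpha x\le(b-\gamma\sigma)\psi(z')\le0$.
4. If $\chi=1$ and $z'<1/L$, then $\psi(z')=1$ and $z'\ge p(a)$. By (2) and the induction hypothesis,
$$x(a)\le\kappa j(a)+1-\frac{\gamma\sigma}{\alpha},\qquad j(a):=\#\{0\le t<T:L^tp(a)<1\}.$$

In the fourth case $1\le j(a)\le T$. The actions with $j(a)=j$ satisfy $p<L^{-(j-1)}$, so their volume is at most $e^{-\kappa(j-1)}$. By (3),

$$V_{\rm plain}(z)-W(z)\le2\alpha\int x_+e^x\,da\le2\alpha\,T(\kappa T+1)\,e^{\kappa+1-\gamma\sigma/\alpha}\le\alpha .$$

The last step uses $\gamma L\ge1$ and the definition of $\sigma$. This proves the claim.

**The loss.** Let $N$ be the first index with $c_N=0$. By Lemma 4.1,

$$(1-\gamma)W(0)\le1-\gamma^N-b\sum_{t<N}(1-\gamma^t)\le1-G(N)+b\le1-\Phi(\theta)+b .$$

Thus $J(\pi)\le1-\Phi(\theta)+b+\alpha$. Playing $a^\circ$ forever gives $J^*\ge1-\sigma$. ∎

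### B.3 Worst-Case Loss (Theorem 5.4)

**Upper bound.** Let $\pi$ be $\beta$-consistent with $\beta$ constant. Put $V=\beta V_{\rm soft}+(1-\beta)V_{\rm plain}$ and $Q=r+\gamma PV$. Since $h\le0$ and $\pi\propto e^{Q/\alpha}$,

$$V=\mathbb E_\pi Q+\beta\alpha h(\pi)\ge\mathbb E_\pi Q+\alpha h(\pi)=\mathcal TV .$$

The function $V$ is bounded, so iterating gives $V\ge V_\alpha$. Since $V_{\rm plain}\ge V$,

$$J(\pi)\ge F(\alpha).\tag{4}$$

Now apply Lemma 5.2.

**Lower bound.** We have $\sigma\le C\alpha\log(2T)$. If $\sigma>1$, the bound is trivial, since $\mathcal L_\beta\ge0$ and $\Phi\le1$. Otherwise it follows from Lemma 5.3 with $k=d$, once we check that $M_k$ lies in the class and has a consistent policy. Both checks apply to either value of $k$.

Use the norm $|z|+\omega|m|+|y|$ with $\omega=(1+\kappa L)/(L-1)$. For a fixed action the dynamics are affine in the state, with operator norm

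$$\max\Big\{L,\ \frac{p+\omega\chi+b\chi/\gamma}{\omega},\ \frac1\gamma\Big\}=L,$$

because $b\le\kappa$ and $1/\gamma\le L$. The other first and second derivatives of the dynamics, and the Lipschitz constant of the reward, are bounded in terms of $d$ and $L$. Choose $K_0\ge4$ to dominate them.

To construct a consistent policy, play uniformly on the invariant set $\{m=0\}\cup\{z\ge1\}$. Then define $\pi$ by the Boltzmann formula on the layers $\{z\ge L^{-i}\}$, by induction on $i$. Finally, from $z=0$ almost every action leads to $z'>0$ or $m'=0$, where the values are already defined. Inductively $0\le V\le H$, because $\mathcal TV\le V\le V_{\rm plain}$. So the densities are at most $e^{H/\alpha}$ and the entropy is bounded. ∎

### B.4 Unsaturated Actions (Theorem 5.5 and Corollary 5.6)

**Lower bound.** By B.3 and Lemma 5.3, it remains to check that $M_{d/2}$ has an unsaturated optimal trajectory. A trajectory that always has $\chi=1$ earns at most $(1-\sigma)H$. One that first has $\chi<1$ at time $t$ earns at most

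$$(1-\gamma^t)(1-\sigma)H+\gamma^tW(0).$$

So it is optimal either to play $a^\circ$ forever, or to exit at once with $a^\circ+(\frac14,0,\dots,0)$ and then play $a^\circ$. Both actions are at distance at least $1/4$ from $\partial\mathcal A$.

**Upper bound.** Let $(s_t^*,a_t^*)$ be an unsaturated optimal trajectory. Let $A_t$ and $B_t$ be the derivatives of $f$ along it, in the state and in the action. Then $\|A_t\|\le L$ and $\|B_t\|\le K$. For $u=(u_0,\dots,u_{T-1})$, define

$$\xi_0=0,\qquad \xi_{t+1}=L^{-1/2}(A_t\xi_t+B_tu_t),$$

$$\Omega=\{u\in[-1,1]^{dT}:|\xi_t|\le1\text{ for all }t\le T\}.$$

*Step 1: $\operatorname{vol}\Omega\ge e^{-CT}$.* We count itineraries, as in Ruelle (1978), and then take differences. Fix a maximal $\frac12$-separated set in the ambient normed space. Label each point by a nearest element, breaking ties in a fixed order. Points with the same label are within distance $1$ of each other.

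Suppose $\xi_t$ has label $q$ and $|u_t|\le\frac12$. Then the label of $\xi_{t+1}$ lies within $R=(L+K+1)/2$ of $L^{-1/2}A_tq$. By a volume comparison, there are at most $\Lambda=(4R+1)^n$ such labels.

The unit cube $[-\frac12,\frac12]^{dT}$ therefore splits into at most $\Lambda^T$ classes, according to the labels of $\xi_1,\dots,\xi_T$. One class has volume at least $\Lambda^{-T}$. Subtract one of its elements from all of them. By linearity, the translated class lies in $\Omega$.

*Step 2: the nonlinear error.* Draw $u$ uniformly from $\Omega$. For $t<T$, play

$$a_t=a_t^*+\varepsilon_tu_t,\qquad \varepsilon_t=\eta L^{-(T-t)/2},\qquad \eta=\frac{\alpha}{5KT},$$

and play uniformly afterwards. These actions lie in $\mathcal A$. Sampling $u_t$ conditionally on $u_{<t}$ makes this a history-dependent policy.

Put $e_t=s_t-s_t^*-\varepsilon_t\xi_t$. We show by induction that $|e_t|\le\varepsilon_t$. If this holds at time $j$, then $|s_j-s_j^*|+|a_j-a_j^*|\le3\varepsilon_j$, and Taylor's theorem gives $|e_{j+1}|\le L|e_j|+5K\varepsilon_j^2$. Since $e_0=0$,

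$$|e_t|\le5K\sum_{j<t}L^{t-1-j}\varepsilon_j^2\le5KT\varepsilon_t^2\le\varepsilon_t .$$

Each of the first $T$ rewards is thus within $3K\eta\le\alpha$ of the optimal trajectory's reward. Hence $J\ge J^*-\gamma^T-\alpha$.

*Step 3: the entropy.* Every prefix of $u$ satisfies

$$h(u_0,\dots,u_t)\ge\log\operatorname{vol}\Omega-dT\log2\ge-CT .$$

By summation by parts, $\sum_{t<T}\gamma^th(u_t\mid u_{<t})$ is a convex combination of these prefix entropies. Therefore

$$\mathcal H\ge-\kappa D(T)-d\log(1/\eta)-C(1-\gamma)T .$$

Since $\rho\le\log L$, we have $\theta\ge\alpha/2$, and so $(1-\gamma)T\le1+\log(1+2/\alpha)$. Also $\log(1/\eta)\le C\log(2/\alpha)$. Lemma 4.1 now gives

$$F(\alpha)\ge J^*-\Phi(\theta)-C\alpha\log(2/\alpha),$$

and (4) completes the proof. ∎

**Proof of Corollary 5.6.** We have $\Phi(\theta)\to0$ if and only if $\theta\to0$, and $1\le\rho H\le L$. This proves the first claim. For fixed $\gamma$ we have $T=O(\log(1/\alpha))$. The error in Theorem 5.4 is then $O(\alpha\log\log(1/\alpha))$, while $\Phi(\theta)\sim\theta\log(1/\alpha)$. ∎

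### B.5 Linear Plants (Theorem 6.1 and Corollary 6.2)

The function $F$ is nonnegative and nonincreasing. Evaluating the $\alpha$-optimal policy at temperature $x\alpha$ gives

$$F(x\alpha)\ge J_\alpha+x\big(F(\alpha)-J_\alpha\big)\qquad(x>0).\tag{5}$$

Taking $x=\frac12$, and using $\mathcal H\le0$, we obtain

$$F(\alpha)\le J_\alpha\le2F(\alpha/2).\tag{6}$$

**Step 1: the fast modes can be corrected.** Split $\mathbb R^n=E_+\oplus E_-$ into spectral subspaces of $A$. If $\mu\ge1$, let $E_+$ collect the eigenvalues of modulus greater than $\mu$. If $\mu<1$, let it collect those of modulus at least $1$. The projected pair $(A_+,B_+)$ is controllable.

Let $\mathcal C$ be the cone generated by $\mathcal A$. It is a product of lines and half-lines, and its sufficiently small elements lie in $\mathcal A$. We claim that the convex cone

$$\mathcal R=\bigcup_{N\ge1}\sum_{j<N}A_+^jB_+\mathcal C$$

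is all of $E_+$. If not, the functionals that are nonnegative on $\mathcal R$ form a nonzero closed convex cone, invariant under $v\mapsto vA_+$. This cone contains no line, by controllability.

The Perron–Frobenius theorem for cones states that a linear map preserving a nonzero closed convex cone with no line has an eigenvector in that cone with a nonnegative eigenvalue (Berman and Plemmons, 1994, Chapter 1). Here that eigenvalue belongs to $A_+$, so it exceeds $\mu$. Extending the eigenvector by zero on $E_-$ shows that it is one-sided, a contradiction.

Apply the claim to a basis of $E_+$ and to its negatives. We obtain an $N_0$ such that every $s\in E_+$ can be steered to $0$ in $N_0$ steps, using inputs in $\mathcal C$ of size at most $C|s|$.

**Step 2: lower bounds on $F$.** Let $\varepsilon_t$ be a geometric sequence with ratio $\max(\mu,1)$. Divide time into blocks of length $N_0$. At the start of each block, choose inputs $v_t\in\mathcal C$ that would steer the component $s^+\in E_+$ to zero. Play $a_t=v_t+\varepsilon_tu_t\in\mathcal C$, with $u_t$ independent and uniform on $\mathcal A$.

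At the end of a block, $s^+$ depends only on that block's noise. Hence $|s_t^+|+|a_t|\le C\varepsilon_t$ at all times. The entropy at time $t$ is $d\log\varepsilon_t$.

If $\mu<1$, take $\varepsilon_t=\eta$, a small constant. The restriction of $A$ to $E_-$ is stable, so $|s_t|\le C\eta\le1$ and $a_t\in\mathcal A$ forever. Thus $F(\alpha)\ge1-\alpha d\log(1/\eta)$, and (6) proves part 1.

If $\mu\ge1$, fix an integer $T'\ge1$. Take $\varepsilon_t=\eta\,(T')^{-n}\mu^{-(T'-t)}$ for $t<T'$, and play uniformly afterwards. On $E_-$ we have $\|A^j\|\le C(1+j)^{n-1}\mu^j$. So for a small constant $\eta$, the actions are admissible and $|s_t|\le C\eta\le1$ up to time $T'$. Hence

$$F(\alpha)\ge1-\gamma^{T'}-\alpha d(\log\mu)D(T')-C\alpha\log(2T').$$

For $\mu=1$, the choice $T'=\lceil H^2\rceil$ gives $J_\alpha\to1$ when $\alpha\log H\to0$. For $\mu>1$, take $\kappa=d\log\mu$ and $T'=T$. Lemma 4.1 gives the right inequality in (1), and hence $J_\alpha\to1$ when $\alpha H\to0$.

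**Step 3: upper bounds on $F$.** Let $\mu\ge1$, and put $X(a)=wBa$ and $X_t=X(a_t)$. Since $X\ge0$ on a cube containing $0$, we have $X(a)=\sum_i|(wB)_i|\,|a_i|$. Each coordinate with $(wB)_i\ne0$ ranges over $[0,1]$ or $[-1,0]$. In particular, $\operatorname{vol}\{X\le v\}\le Cv^k$. Because $|s_{N-1}|\le1$,

$$\sum_{t\le N-2}\mu^{N-2-t}X_t=ws_{N-1}\le C.\tag{7}$$

We use Gibbs' inequality: $h(\pi_t)\le\mathbb E_{\pi_t}[-\log q]$ for any $q\ge0$ with $\int q\le1$. Only policies with densities need to be considered.

*The case $\mu=1$.* Choose $i$ with $(wB)_i\ne0$, and take $q(a)=\frac12+\frac12He^{-H|a_i|}$. Then

$$-\log q\le\log2+\min(0,\ CHX-\log H).$$

By (7), $\sum_{t\le N-2}X_t\le C$, and this also holds when $N=\infty$. So

$$\mathcal H\le C-(\log H)\,\mathbb E[1-\gamma^{N-1}].$$

Since $J=\mathbb E[1-\gamma^N]$, we get $F(1/\log H)\le1/H+C/\log H\to0$. With (6) and the monotonicity of $F$, this completes part 2.

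*The case $\mu>1$.* Now $X_0>0$ almost surely, so $N<\infty$. By (7) and the boundedness of $X$, we have $X_t\le C\mu^{-(N-t)_+}$ for all $t$. Let $\kappa=k\log\mu$ and $\delta=\alpha/2$, and take the density $q\propto X^{-k(1-\delta)}$. Summing over dyadic level sets shows that $\int X^{-k(1-\delta)}\le C/\delta$. Hence

$$-\log q(a_t)\le\log(C/\delta)-(1-\delta)\kappa\,(N-t)_+ .$$

Applying Lemma 4.1 on each trajectory, with rate $(1-\delta)\kappa$, gives

$$\begin{aligned}J+\alpha\mathcal H&\le\mathbb E\big[1-\gamma^N-(1-\delta)\alpha\kappa D(N)\big]+\alpha\log(C/\delta)\\&\le1-\Phi\big((1-\delta)\theta_k\big)+\alpha\log(C/\delta).\end{aligned}$$

Concavity gives $\Phi((1-\delta)\theta_k)\ge\Phi(\theta_k)-\delta$, which proves the left inequality in (1).

If $\alpha H\to\infty$, put $\alpha'=\min(\alpha/2,H^{-1/2})$. Then $\alpha'\to0$ and $\alpha'H\to\infty$. By (1) and (6), $J_\alpha\le2F(\alpha')\to0$. This completes part 3.

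**Step 4: the exact return.** Suppose $k=d$, $\gamma\to1$ and $\theta_d\to\theta$. Then $\alpha\to0$, and (1) gives $F(x\alpha)\to1-\Phi(x\theta)$ for every $x>0$. By (5), any limit point $\bar J$ of $J_\alpha$ satisfies

$$1-\Phi(x\theta)\ge\bar J+x\big(1-\Phi(\theta)-\bar J\big)\qquad(x>0),$$

with equality at $x=1$. The derivatives of the two sides must agree there, so

$$\bar J=1-\Phi(\theta)+\theta\Phi'(\theta)=\frac1{1+\theta}.$$

This proves Theorem 6.1. ∎

**Proof of Corollary 6.2.** We have $1-\Phi(\theta)\le1/(2\theta)$ and $\rho\le2/H$. For any $\alpha\le1$, (1) therefore gives

$$J(\pi)\le F(\alpha)+\alpha h_0\le\frac{C}{\alpha H}+C\alpha\log(2/\alpha)+\alpha h_0 .$$

Take $\alpha=(H\log H)^{-1/2}$. ∎
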